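# Verified Piece Counting: Optimal Testers for Unions of Intervals and Piecewise Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Before fitting a model with $k$ pieces, one would like to check cheaply that $k$ pieces are enough. For Boolean labels this is the classical problem of testing unions of $k$ intervals. The best known testers use $O(\sqrt k/\epsilon^5)$ random samples or $O(1/\epsilon^{3.5})$ queries, and the optimal dependence on $\epsilon$ has remained open. We determine both complexities up to constant factors, for all $k$ and all small $\epsilon$. The sample complexity is $\Theta\big(\epsilon^{-1}\sqrt{k\log(2\min\{k,1/\epsilon\})}\big)$, and the query complexity is $\Theta(\min\{\sqrt k/\epsilon,\,1/\epsilon^2\})$. For piecewise polynomials with $d\ge2$ coefficients per piece, the sample complexity is $\Theta_d(k^{d/(d+1)}/\epsilon)$ and the query complexity is unchanged. Our tester follows the approach of Kumar, Liang and Ma to verifying calibration: bin an unmeasurable quantity, then remove the bias of its estimate so that errors cancel across bins. The main new step is an inequality that bounds the distance to $k$ pieces by the binned counts at all scales.

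## 1 Introduction

Suppose we plan to describe a response by a step function of dose with 10,000 steps. Learning such a function to error $\epsilon$ takes on the order of $10{,}000/\epsilon$ labels. Deciding whether the plan can succeed should take fewer. Kearns and Ron [1] posed this as a testing problem: accept if the labels are a union of $k$ intervals, and reject if they are $\epsilon$-far from every such union. They solved a relaxed version. Balcan, Blais, Blum and Yang [2] solved the original one with $O(\sqrt k/\epsilon^5)$ uniform samples or $O(1/\epsilon^4)$ queries, and Kothari, Nayyeri, O'Donnell and Wu [3] reduced the queries to $O(1/\epsilon^{3.5})$. At $\epsilon=0.01$, all three expressions exceed the cost of learning our step function. How many labels are really needed?

We approach this through the work of Kumar, Liang and Ma [4] on calibration. The calibration error of a continuous predictor cannot be measured, but binned versions of it can, and these grow as the bins are refined. With $B$ bins of equal mass, a plugin estimate needs a number of samples proportional to $B$, because its biases add up. A debiased estimate needs only $\sqrt B$, because its errors cancel. The number of pieces of a function behaves in the same way.

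*We show that binned piece counts control the distance to $k$ pieces.* Each binned count is an underestimate. However, the amounts by which the counts exceed $k$, weighted by bin width and summed over scales, bound the distance (Theorem 3.4). The counts are compared with $k$ itself, with no multiplicative slack.

*Debiasing these counts gives optimal testers.* The table lists our bounds and the best earlier ones known to us. Here $\Lambda=\log(2\min\{k,1/\epsilon\})$ and $d$ is fixed.

| Class | Access | Earlier bounds | This paper |
|---|---|---|---|
| Unions of intervals, step functions | samples | $O(\sqrt k/\epsilon^5)$, $\Omega(\sqrt k)$ [1, 2, 5] | $\Theta(\sqrt{k\Lambda}/\epsilon)$ |
| Unions of intervals | queries | $O(1/\epsilon^{3.5})$ [3] | $\Theta(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ |
| Pieces of degree $<d$, for $d\ge2$ | samples | $\widetilde O(k/\epsilon)$, by learning | $\Theta(k^{d/(d+1)}/\epsilon)$ |
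| Pieces of degree $<d$ | queries | independent of $k$ [5] | $\Theta(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ |

Finally, *we prove that the logarithm in the first row is necessary*. A function can hide its extra pieces in small zigzags at its jumps, and it can spread the widths of these zigzags over many scales.

## 2 Setup and background

### 2.1 Piecewise functions

Fix integers $k,d\ge1$. The unknown function $f:[0,1)\to\mathbb R$ is Borel, and its values are observed exactly.

**Definition 2.1 (Distance).** A function belongs to $\mathcal P_k$ if $[0,1)$ can be partitioned into at most $k+1$ intervals, on each of which it is a polynomial of degree less than $d$. We say that it has at most $k$ *breakpoints*. For $X$ uniform on $[0,1)$, let
$$\operatorname{dist}(f)=\inf_{g\in\mathcal P_k}\mathbb P(f(X)\ne g(X)).$$

If $f$ is Boolean, the infimum can be restricted to Boolean step functions. Indeed, a piece other than the constant $0$ or $1$ agrees with $f$ at finitely many points, so it can be replaced by $0$.

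### 2.2 Testers

**Definition 2.2 (Tester).** An $\epsilon$-tester accepts every $f\in\mathcal P_k$ and rejects every $f$ with $\operatorname{dist}(f)\ge\epsilon$, each with probability at least $2/3$. A *sample tester* receives independent pairs $(X,f(X))$ with $X$ uniform. A *query tester* chooses where to evaluate $f$, possibly adaptively.

Throughout, $0<\epsilon<1$, logarithms are natural, and $x_+=\max\{x,0\}$.

## 3 Can we count the pieces?

No finite number of labels determines the number of pieces, since pieces can be arbitrarily short. This section identifies what can be counted and shows that it is enough. The proofs are in Appendix A.

The plugin approach rejects when no member of $\mathcal P_k$ fits the sample. It is about as expensive as learning.

**Example 3.1.** *Let $I\subseteq[1/2,1)$ be an interval of length $4\epsilon$. Let $f$ vanish outside $I$ and take the values $1,0,\dots,1,0$ on $2k$ equal subintervals of $I$. Then $\operatorname{dist}(f)\ge\epsilon$, but the plugin approach with $n$ samples rejects with probability at most $4\epsilon n/k$.*

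We therefore count on bins. The *bins of level $\ell$* are the $2^\ell$ dyadic intervals of length $2^{-\ell}$. Take a Poisson process of unit intensity on $[0,1)\times[0,\infty)$, and view the second coordinate as an arrival time. The *representative* of a bin is the location of the first arrival in it. Let $\Pi_\ell$ be the set of representatives of level $\ell$.

These sets are nested: $\Pi_0\subset\Pi_1\subset\cdots$. Within one level, the representatives are independent, uniform in their bins, and independent of their arrival times.

**Definition 3.2 (Binned count).** A *window* of a finite set $\Pi\subset[0,1)$ consists of $d+1$ consecutive points of $\Pi$. It is *broken* if no polynomial of degree less than $d$ agrees with $f$ on it. Put
$$J(\Pi)=\frac{\#\{\text{broken windows of }\Pi\}}{d},\qquad J_\ell=J(\Pi_\ell),\qquad A_\ell=\mathbb E J_\ell .$$

For $d=1$, $J_\ell$ is the number of label changes along the representatives.

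**Proposition 3.3 (Binned counts are underestimates).** *Almost surely $J_0\le J_1\le\cdots$. Also $J_\ell\le2^\ell$ and $\operatorname{Var}J_\ell\le3A_\ell$. If $f\in\mathcal P_k$, then $J_\ell\le k$ for every $\ell$.*

The next theorem is a converse to the last statement.

**Theorem 3.4 (Excess counts bound the distance).** *Let $2^M\ge d+1$ and*
$$\Gamma=\sum_{\ell=1}^M2^{-\ell}(J_\ell-k)_+ .$$
*There is a random variable $U\ge0$ with $\mathbb EU\le4d^2\,2^{-M}A_M$ such that, almost surely,*
$$\operatorname{dist}(f)\le U+4d^2\,\Gamma .$$

The proof fits $f$ on $\Pi_M$ and then deletes representatives one at a time, finest level first, until the count drops to $k$. A deletion harms the fit only if it also lowers the count, and then the harm is confined to a few bins of the current level. Surviving breakpoints never move, so they cost nothing further.

## 4 The debiased binning tester

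By Theorem 3.4, it suffices to check that $A_M=O(k)$ and to estimate $\Gamma$ within a small multiple of $\epsilon$. At fine levels we will see only a small fraction of the windows. That fraction is known, so the bias can be removed exactly.

### 4.1 Algorithm

Let $K$ be a large constant depending only on $d$, and let $\eta=\epsilon/(16d^2)$.

**Step 1 (Binning).** Let $M$ be the least integer with $2^M\ge10^6d^2k/\epsilon$, and let $\mathcal L=\{\ell\le M:2^\ell>k\}$. Other levels contribute nothing to $\Gamma$. Each window of level $\ell\in\mathcal L$ is *observed* with a probability $\rho_\ell$, as follows.

- *With samples.* Draw $\operatorname{Poisson}(n)$ samples and treat them, in order, as the arrivals up to time $n$. A window is observed if all of its bins are occupied. Thus $\rho_\ell=(1-e^{-n2^{-\ell}})^{d+1}$.
- *With queries.* Generate the representatives, and query each window independently with probability $\rho_\ell$. With $B=\max\{k,K\sqrt k/\epsilon\}$, take $\rho_\ell=1$ if $2^\ell\le B$, and $\rho_\ell=K^2k\epsilon^{-2}B^{-1/2}2^{-3\ell/2}$ otherwise.

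**Step 2 (Debiasing).** For $\ell\in\mathcal L$, compute
$$\hat J_\ell=\frac{\#\{\text{observed broken windows of level }\ell\}}{d\,\rho_\ell},\qquad \hat a_\ell=2^{-\ell}(\hat J_\ell-k).$$

**Step 3 (Aggregation).** Reject if $\hat J_M>2k$ or $\hat\Gamma\ge\eta$, and accept otherwise, where
$$\hat\Gamma=\sum_{\ell\in\mathcal L}(\hat a_\ell)_+ . \tag{1}$$

The sample tester for $d=1$ uses a different $\hat\Gamma$. Call $\mathcal F=\{\ell\in\mathcal L:2^\ell\ge n\}$ the *fine* levels. Compute $\hat a'_\ell$ from a second, independent sample, and set
$$S=\{\ell\in\mathcal F:\hat a'_\ell\ge-\eta/16\},\qquad \hat\Gamma=\sum_{\ell\in\mathcal L\setminus\mathcal F}(\hat a_\ell)_++\sum_{\ell\in S}\hat a_\ell . \tag{2}$$

### 4.2 Analysis

**Theorem 4.1 (Sample bound).** *The algorithm is an $\epsilon$-tester with $n=K\sqrt{k\Lambda}/\epsilon$ if $d=1$, and with $n=Kk^{d/(d+1)}/\epsilon$ if $d\ge2$.*

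**Theorem 4.2 (Query bound).** *For every $d$, the algorithm is a nonadaptive $\epsilon$-tester with $O_d(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ queries.*

Appendix B contains the proofs. The idea is that $\hat J_\ell-J_\ell$ is a sum of about $k$ centered terms, each dependent only on its neighbors, so it grows like $\sqrt k$. With queries, or with $d\ge2$, the weighted errors of the levels form a geometric series.

With samples and $d=1$, every fine level has weighted error of order $\sqrt k/n$, and there are up to $O(\Lambda)$ such levels. Taking positive parts would bias each term, and these biases would add up. Estimator (2) avoids this, so that the errors cancel across levels as well as across bins.

## 5 Verifying optimality

All three rates are tight. The following theorems hold for every $k\ge1$ and every $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant. They are proved in Appendix C.

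**Theorem 5.1 (Samples, step functions).** *A sample tester needs $\Omega(\sqrt{k\Lambda}/\epsilon)$ samples, even if $f$ is Boolean.*

**Theorem 5.2 (Samples, polynomial pieces).** *A sample tester needs $\Omega(k^{d/(d+1)}/\epsilon)$ samples.*

**Theorem 5.3 (Queries).** *An adaptive query tester needs $\Omega(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ queries, even if $f$ is Boolean.*

For Theorem 5.1, we replace a jump from $0$ to $1$ by a zigzag $0,1,0,1$ whose two middle pieces have width $w$. This adds $w$ to the distance. Yet when the location is random, two points more than $2w$ apart disagree exactly as often as before. Each width is therefore detectable mainly at its own scale. Dividing the distance evenly among $\Lambda$ scales divides the total information by $\Lambda$.

These results transfer to the original problem and to the *active* model of [2]. In that model, distance is measured under an unknown distribution on the line, and the tester requests labels only for points in an unlabeled sample.

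**Corollary 5.4 (Unions of intervals).** *For $\epsilon\le\epsilon_0$, testing unions of $k$ intervals under the uniform distribution takes $\Theta(\sqrt{k\Lambda}/\epsilon)$ samples, or $\Theta(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ queries. The latter is also the worst-case label complexity of active testing, and it is attained with $O(k\epsilon^{-1}\log(1/\epsilon))$ unlabeled points.*

## 6 Related work

The closest work is [1, 2, 3, 5]. Looking for nearby points with different labels goes back to Kearns and Ron [1], whose tester must reject only functions that are far from unions of about $k/\epsilon$ intervals. The testers of [2, 3] estimate noise sensitivity at a single scale and are analyzed by smoothing and rounding $f$. Neeman [6] sharpened this method for surface area in higher dimensions. Hanneke and Yang [5] obtained active testers for general piecewise functions, and sample testers with the optimal dependence on $k$ for constant pieces. Like them, we use the fact that distinct polynomials agree only on a null set.

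Several neighboring problems have different answers. Blum and Hu [7] study tolerant active testing, and our reduction to an unlabeled pool follows theirs. Sample testing under an unknown distribution needs $\Omega(k/\log k)$ samples [8]. Chen, Ferreira Pinto, Harms and Servedio [9] extend the method of [2] to distribution-robust testing. Bun, Desai and Ferreira Pinto [10] verify agnostic learning of unions of intervals from $O(\sqrt k/\epsilon^2)$ samples, with the help of a prover.

Proposition 3.3 is the analogue of the binning inequality of Kumar, Liang and Ma [4]. Our passage from $k$ to $\sqrt k$ is modeled on their analysis of the debiased estimator of Bröcker [11] and Ferro and Fricker [12]. That estimator subtracts a variance term, whereas ours uses Horvitz–Thompson weighting [13].

## 7 Conclusion

We bounded the distance to $k$ pieces by binned counts, estimated those counts without bias, and proved that the resulting testers are optimal in $k$ and $\epsilon$. Three questions remain.

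1. **Degree and constants.** We have not optimized the constants. What is the right dependence on $d$?
2. **Tolerance.** How many queries are needed to estimate $\operatorname{dist}(f)$ within $\epsilon$?
3. **Higher dimensions.** Does surface area satisfy an analogue of Theorem 3.4?

## References

[1] M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *J. Comput. Syst. Sci.*, 2000.

[2] M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. FOCS 2012.

[3] P. Kothari, A. Nayyeri, R. O'Donnell and C. Wu. Testing surface area. SODA 2014.

[4] A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. NeurIPS 2019.

[5] S. Hanneke and L. Yang. Testing piecewise functions. arXiv:1706.07669.

[6] J. Neeman. Testing surface area with arbitrary accuracy. STOC 2014.

[7] A. Blum and L. Hu. Active tolerant testing. COLT 2018.

[8] E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. STOC 2021.

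[9] X. Chen, R. Ferreira Pinto Jr., N. Harms and R. Servedio. Testable testing: distribution-robust property testing. arXiv:2611.27033.

[10] M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[11] J. Bröcker. Estimating reliability and resolution of probability forecasts through decomposition of the empirical score. *Climate Dynamics*, 2012.

[12] C. Ferro and T. Fricker. A bias-corrected decomposition of the Brier score. *Q. J. R. Meteorol. Soc.*, 2012.

[13] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 1952.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

## A Proofs for Section 3

### A.1 The plugin approach (Example 3.1)

Let $f$ be a Boolean step function and $E$ a finite union of intervals. Reading $E$ from left to right splits it into maximal *stretches* on which $f$ is constant.

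**Lemma A.1.** *Suppose $f$ changes value $m$ times along $E$, and $g$ is a Boolean step function with at most $k$ breakpoints. Then there are at least $(m-k)/2$ pairwise nonadjacent stretches on which $g\neq f$ everywhere.*

*Proof.* Call a stretch lost if $g\ne f$ throughout it. Every other stretch contains a point where $g=f$. So after the lost stretches are deleted, the sequence of values has at most $k$ changes. Deleting a maximal group of $b$ consecutive lost stretches removes at most $2\lceil b/2\rceil$ changes, and the group contains $\lceil b/2\rceil$ pairwise nonadjacent stretches. Sum over the groups. ∎

*Proof of Example 3.1.* There are $2k$ changes, and each stretch has length at least $2\epsilon/k$. Lemma A.1 gives $\operatorname{dist}(f)\ge\epsilon$. If fewer than $k$ samples fall in $I$, their labels and those of the other samples change at most $k$ times, so a member of $\mathcal P_k$ fits. The expected number of samples in $I$ is $4\epsilon n$, and Markov's inequality finishes the proof. ∎

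### A.2 Binned counts (Proposition 3.3)

Call a polynomial $h$ of degree less than $d$ *heavy* if $\{f=h\}$ has positive measure. Two such sets have finite intersection, so there are countably many heavy polynomials. If $x$ lies in exactly one of these sets, its *color* is the corresponding polynomial. Every other point gets a color of its own.

**Lemma A.2.** *For almost every $(x_0,\dots,x_d)$, some polynomial of degree less than $d$ agrees with $f$ at all these points if and only if they have the same color.*

*Proof.* Distinct points of one color lie in one set $\{f=h\}$, which proves one direction. For the other, fix distinct $x_1,\dots,x_d$ and let $h$ interpolate $f$ there. If $h$ is not heavy, then $f(x_0)\ne h(x_0)$ for almost every $x_0$. By Fubini's theorem, we may therefore assume that a fitting polynomial is heavy. Only countably many points lie in two heavy sets, so we may also assume that all the points have that polynomial as their color. ∎

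Fix $M$. Almost surely, the lemma applies to every $(d+1)$-subset of $\Pi_M$. Split any $\Pi\subseteq\Pi_M$ into *runs*, which are maximal sets of consecutive points of one color. A run $R$ contains $(|R|-d)_+$ windows, and these are exactly the unbroken windows. There are $(|\Pi|-d)_+$ windows in total. Hence
$$d\,J(\Pi)=\Big(\sum_R\min\{|R|,d\}-d\Big)_+ . \tag{3}$$

Deleting a point from a run of size greater than $d$ leaves the sum in (3) unchanged. Deleting a point from any other run lowers the sum by at least one, because a merger of the neighboring runs can only lower it further.

*Proof of Proposition 3.3.* Monotonicity follows from the last paragraph and nestedness. There are fewer than $2^\ell$ windows, so $J_\ell\le2^\ell$.

Disjoint windows are broken independently, and each window meets at most $2d+1$ windows, including itself. The covariance of two indicators is at most the mean of either one. Thus $\operatorname{Var}(dJ_\ell)\le(2d+1)dA_\ell$, which gives $\operatorname{Var}J_\ell\le3A_\ell$.

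If $f\in\mathcal P_k$, a broken window contains two consecutive representatives from different pieces. There are at most $k$ such pairs, and each lies in at most $d$ windows. ∎

### A.3 The distance bound (Theorem 3.4)

Call a run *long* if it has at least $d$ points. A *layout* of $\Pi$ is a partition of $[0,1)$ into intervals, called cells, with one cell for each run and each cell containing its run. The *score* of a layout is the measure of the points that lie in the cell of a long run and have the color of that run.

If $J(\Pi)\le k$, then by (3) there are at most $k+1$ long runs. On the cell of each long run use its polynomial, or zero if its color is not a polynomial. Absorb the remaining cells into neighboring pieces. This gives a member of $\mathcal P_k$, so
$$\operatorname{dist}(f)\le1-\text{score}. \tag{4}$$
If there is no long run, the score is zero and (4) is trivial.

**The initial layout.** Give each run of $\Pi_M$ the union of its bins, and let $U$ be one minus the score. For each bin $i$, fix the position of one window containing its representative $x_i$. Let $x_i'$ be an independent uniform point of the bin.

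Suppose this window has one color, and still has one color when $x_i'$ replaces $x_i$. Then $x_i$ lies in a long run and $x_i'$ has its color, so $x_i'$ counts toward the score. Each of the two conditions fails with the probability that the window is broken. Each window is chosen by at most $d+1$ bins. Therefore
$$\mathbb EU\le2^{-M}\cdot2(d+1)\cdot dA_M\le4d^2\,2^{-M}A_M .$$

**Deleting points.** For $\ell=M,M-1,\dots,1$, delete the points of $\Pi_\ell\setminus\Pi_{\ell-1}$ one at a time. Stop as soon as the current set has $J\le k$, possibly before any deletion. This must happen, since $J_0=0$.

Suppose a point $x$ is deleted from a run $R$. If $R$ remains nonempty, keep all cells. Otherwise give its cell to a neighboring run, and if the two neighbors have the same color, merge their cells as well. In either case, every other run and its cell can only grow. So the score can decrease only if $|R|=d$, and then by at most the length of the cell of $R$. Call such a deletion *costly*.

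**Adding up the costs.** Consider a costly deletion at level $\ell$. The cell of $R$ contains exactly $d$ points of the current set. That set contains $\Pi_{\ell-1}$, and $x\notin\Pi_{\ell-1}$. So the cell contains at most $d-1$ whole bins of level $\ell-1$, and its length is at most $(d+1)2^{1-\ell}\le4d\,2^{-\ell}$.

Each costly deletion takes place when the integer $dJ$ exceeds $dk$, and it lowers $dJ$ by at least one. Hence level $\ell$ has at most $d(J_\ell-k)_+$ costly deletions. The final score is at least $1-U-4d^2\Gamma$, and (4) proves the theorem. ∎

## B Proofs for Section 4

We write $C$ for constants that depend only on $d$, and not on $K$. We prove success probability at least $0.94$ and bound the expected number of labels. Aborting at 100 times this expectation gives a worst-case bound with success probability at least $0.93$.

### B.1 Reduction to estimating $\Gamma$

Put $v_\ell=3(1/\rho_\ell-1)$ and $s_\ell=2^{-\ell}\sqrt{kv_\ell}$.

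**Lemma B.1 (Cancellation across bins).** *$\mathbb E[\hat J_\ell\mid\Pi_\ell]=J_\ell$ and $\operatorname{Var}(\hat J_\ell\mid\Pi_\ell)\le v_\ell J_\ell$.*

*Proof.* In both models, the observation indicators of level $\ell$ have mean $\rho_\ell$ and are jointly independent of $\Pi_\ell$. Those of disjoint windows are independent of each other. There are $dJ_\ell$ broken windows, so the conditional variance is at most
$$\frac{(2d+1)\,dJ_\ell\,\rho_\ell(1-\rho_\ell)}{(d\rho_\ell)^2}\le v_\ell J_\ell .\qquad∎$$

**Lemma B.2.** *The tester succeeds with probability at least $0.94$ if*

1. *$s_M\le10^{-8}\epsilon/d^2$, and*
2. *$\mathbb P(|\hat\Gamma-\Gamma|\ge\eta)\le0.05$ whenever $A_M\le400k$.*

*For estimator (1), both conditions follow from $\sum_{\ell\in\mathcal L}s_\ell\le10^{-8}\epsilon/d^2$.*

*Proof.* Since $2^M\le2\cdot10^6d^2k/\epsilon$, condition 1 gives $v_M=s_M^24^M/k\le k/100$.

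If $f\in\mathcal P_k$, then $\Gamma=0$ and $J_M\le k$. Chebyshev's inequality gives $\mathbb P(\hat J_M>2k)\le v_M/k\le0.01$, and condition 2 gives $\mathbb P(\hat\Gamma\ge\eta)\le0.05$.

Now let $\operatorname{dist}(f)\ge\epsilon$. Suppose first that $A_M>400k$. Since $\operatorname{Var}\hat J_M\le(3+v_M)A_M$,
$$\mathbb P(\hat J_M\le2k)\le4(3+v_M)/A_M\le0.04 .$$
Suppose instead that $A_M\le400k$. Then Theorem 3.4 gives $\mathbb EU\le0.0016\,\epsilon$. With probability at least $0.99$ we have $U\le\epsilon/2$, and hence $\Gamma\ge2\eta$. By condition 2, the tester rejects with probability at least $0.94$.

For the last claim, $A_M\le400k$ implies $A_\ell\le400k$ for all $\ell\le M$. Lemma B.1 then gives
$$\mathbb E\big|(\hat a_\ell)_+-2^{-\ell}(J_\ell-k)_+\big|\le2^{-\ell}\sqrt{v_\ell A_\ell}\le20s_\ell . \tag{5}$$
Sum over $\ell$ and apply Markov's inequality. ∎

### B.2 Queries (Theorem 4.2)

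If $2^\ell\le B$, then $s_\ell=0$. If $2^\ell>B$, then $\rho_\ell\le K^2k/(\epsilon B)^2\le1$, and
$$s_\ell\le\sqrt3\,\frac{\epsilon}{K}\Big(\frac{B}{2^\ell}\Big)^{1/4}.$$
Thus $\sum s_\ell\le11\epsilon/K$, and Lemma B.2 applies when $K$ is large.

Levels with $k<2^\ell\le B$ exist only if $B=K\sqrt k/\epsilon$. Together they have at most $2B=2K^2k/(\epsilon^2B)$ windows. At the remaining levels, the expected number of queried windows is at most $\sum_{2^\ell>B}2^\ell\rho_\ell\le4K^2k/(\epsilon^2B)$. Each window costs $d+1$ queries, and $k/(\epsilon^2B)\le\min\{1/\epsilon^2,\sqrt k/\epsilon\}$. ∎

### B.3 Samples (Theorem 4.1)

Let $u=n2^{-\ell}$. If $u\le1$, then $\rho_\ell\ge(u/2)^{d+1}$. If $u>1$, then $1/\rho_\ell-1\le Ce^{-u}$. Therefore
$$s_\ell\le\frac{C\sqrt k}{n}\cdot\begin{cases}u^{-(d-1)/2},&u\le1,\\ u\,e^{-u/2},&u>1.\end{cases} \tag{6}$$
The values of $u$ form a geometric sequence, so the levels with $u>1$ contribute at most $C\sqrt k/n$ to $\sum s_\ell$.

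**The case $d\ge2$.** The bounds for $u\le1$ increase geometrically in $\ell$. Their sum is at most
$$\frac{C\sqrt k}{n}\Big(\frac{k}{\epsilon n}\Big)^{(d-1)/2}=C\epsilon K^{-(d+1)/2}.$$
Also $\sqrt k/n\le\epsilon/K$. So Lemma B.2 applies when $K$ is large.

**The case $d=1$.** By (6), $s_M\le C\sqrt k/n$, which gives condition 1 of Lemma B.2. For condition 2, assume $A_M\le400k$ and put $a_\ell=\mathbb E\hat a_\ell=2^{-\ell}(A_\ell-k)$. Fine levels satisfy $\max\{k,\sqrt k/\epsilon\}\le2^\ell\le Ck/\epsilon$, so $|\mathcal F|\le C\Lambda$.

We first bound covariances between levels. Let $\ell\le m$ be fine. Whether a window is both observed and broken depends only on the arrivals in its two bins. The bins of a window of level $m$ overlap those of at most three windows of level $\ell$. So the two counts of observed broken windows have covariance at most $3\rho_mA_m$. Using $\rho_\ell\ge n^24^{-\ell}/4$, we get
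$$\operatorname{Cov}(\hat a_\ell,\hat a_m)\le2^{-\ell-m}\,\frac{3A_m}{\rho_\ell}\le\frac{Ck}{n^2}\,2^{\ell-m}.$$
Consequently, for every fixed $T\subseteq\mathcal F$,
$$\operatorname{Var}\Big(\sum_{\ell\in T}\hat a_\ell\Big)\le\frac{Ck|T|}{n^2}. \tag{7}$$

Now write $\hat\Gamma-\Gamma=E_1+E_2+E_3+E_4$, where
$$E_1=\sum_{\mathcal L\setminus\mathcal F}\big[(\hat a_\ell)_+-2^{-\ell}(J_\ell-k)_+\big],\qquad E_2=\sum_S(\hat a_\ell-a_\ell),$$
$$E_3=\sum_Sa_\ell-\sum_{\mathcal F}(a_\ell)_+,\qquad E_4=\sum_{\mathcal F}\big[(a_\ell)_+-2^{-\ell}(J_\ell-k)_+\big].$$
Three of these terms are controlled by their moments.

- By (5) and (6), $\mathbb E|E_1|\le C\sqrt k/n$.
- The set $S$ is independent of the first sample, so (7) gives $\mathbb EE_2^2\le Ck\Lambda/n^2$.
- By Proposition 3.3, $\mathbb E|E_4|\le\sum_{\mathcal F}2^{-\ell}\sqrt{3A_\ell}\le C\sqrt k/n$.

For large $K$, each of the three is smaller than $\eta/4$ in absolute value with probability at least $0.99$.

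It remains to bound $E_3$. Let $\tau=\eta/16$. Apply (7) to single levels and take a union bound. Except with probability $Ck\Lambda/(n\tau)^2\le0.01$, we have $|\hat a_\ell'-a_\ell|\le\tau$ for all $\ell\in\mathcal F$. On this event, $S$ contains every fine level with $a_\ell\ge0$, and $a_\ell\ge-2\tau$ on $S$.

If $S$ is empty, then $E_3=0$. Otherwise let $\ell_0=\min S$. Since $A_\ell$ is nondecreasing,
$$a_\ell\ge2^{\ell_0-\ell}a_{\ell_0}\ge-2\tau\,2^{\ell_0-\ell}\qquad\text{for }\ell\ge\ell_0 .$$
So the negative terms in $S$ sum to at least $-4\tau$, and $|E_3|\le\eta/4$. Altogether, $|\hat\Gamma-\Gamma|<\eta$ with probability at least $0.96$. ∎

## C Proofs for Section 5

Each proof constructs random functions $f_0$ and $f_1$ such that $f_0\in\mathcal P_k$ and $\operatorname{dist}(f_1)\ge\epsilon$, each with probability at least $0.97$. The laws of a tester's observations under $f_0$ and $f_1$ must then have total variation distance at least $1/3-0.06>1/4$. We use Pinsker's inequality and the bound
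$$\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le\frac{(p'-p)^2}{p(1-p)}. \tag{8}$$

First observe that every tester needs $\Omega(1/\epsilon)$ labels. Take $f_0=0$, and take $f_1$ from Example 3.1 with $I$ chosen uniformly among $\lfloor1/(8\epsilon)\rfloor$ disjoint intervals. The tester sees only zeros until it evaluates a point of $I$. In Theorems 5.1 and 5.3 we may therefore assume that $k$ exceeds a large absolute constant.

### C.1 Step functions (Theorem 5.1)

**Construction.** Put
$$\beta=\max\{\epsilon,k^{-1/6}\},\qquad b=\sqrt\beta,\qquad\lambda=\log(1/\beta),\qquad\theta=\frac{20\epsilon}{\beta\lambda}.$$
For small $\epsilon_0$ and large $k$ we have $\lambda\ge100$, $\lambda=\Theta(\Lambda)$ and $\theta\le1/5$. Let $N$ be the largest integer with $5N/6+1/2+15\sqrt N\le k$, so that $N=\Theta(k)$. Divide $[1/2,1/2+\theta)$ into $N$ equal blocks. Both functions vanish outside these blocks.

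For $w\ge0$, let $\psi_w$ be the indicator of $[-w,0)\cup[w,\infty)$. This is a single jump if $w=0$ and a zigzag otherwise. Independently for each block, draw three independent variables:

- a fair bit $\sigma$;
- a location $t$, uniform on $[-1,2]$;
- a width $w$, with density $\beta/w^2$ on $[\beta,b]$ and the remaining mass at $0$.

Note that $\mathbb Ew=\beta\lambda/2$ and $\mathbb P(w>x)\le\beta/x$ for $x>0$. In the rescaled coordinate $x\in[0,1)$ of the block, set
$$f_0(x)=\sigma\oplus\psi_0(x-t),\qquad f_1(x)=\sigma\oplus\psi_w(x-t).$$

**$f_0$ has few breakpoints.** Let $X$ be its number of breakpoints. Each block contains one with probability $1/3$, and each of the $N+1$ block boundaries is one with probability $1/2$. So $\mathbb EX=5N/6+1/2$. Changing one block changes $X$ by at most $3$, so the Efron–Stein inequality gives $\operatorname{Var}X\le9N/4$. With probability at least $0.99$ we have $|X-\mathbb EX|\le15\sqrt N$, and hence
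$$k-31\sqrt N\le X\le k. \tag{9}$$

**$f_1$ is far from $\mathcal P_k$.** Call a block *good* if $t\in[2b,1-2b]$, and *bad* if $t$ is at distance less than $2b$ from $\{0,1\}$. On all other blocks, $f_1=f_0$ is constant.

A block is bad with probability $8b/3$. The variable $w\mathbf 1\{\text{good}\}$ lies in $[0,1]$ and has mean $(1-4b)\beta\lambda/6\ge\beta\lambda/7$. Since $N\beta=\Omega(k^{5/6})$, Chebyshev's inequality shows that with probability at least $0.99$,
$$\#\{\text{bad blocks}\}\le3bN,\qquad\sum_{\text{good blocks}}w\ge N\beta\lambda/10. \tag{10}$$

Assume (9) and (10), and let $E$ be $[0,1)$ with the bad blocks removed. Let $z$ be the number of good blocks with $w>0$. Removing a block destroys at most three changes of $f_0$, and each zigzag in a good block adds two. So $f_1$ changes at least $X-9bN+2z$ times along $E$. By Lemma A.1, any Boolean $g\in\mathcal P_k$ is wrong throughout at least $z-y$ pairwise nonadjacent stretches, where $y=(31\sqrt N+9bN)/2$.

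Measure lengths in units of one block. Each zigzag has two adjacent stretches of length $w\le b$, and every other stretch has length at least $b$. Suppose $z'$ of the chosen stretches come from zigzags. They come from distinct zigzags, so the total length of the chosen stretches is at least
$$\Big(\sum_{\text{good}}w-(z-z')b\Big)+(z-y-z')b=\sum_{\text{good}}w-yb .$$
For large $k$ we have $yb\le5\beta N$. Since a block has length $\theta/N$,
$$\operatorname{dist}(f_1)\ge\theta(\beta\lambda/10-5\beta)\ge\theta\beta\lambda/20=\epsilon .$$

**The information in a pair.** Fix two points at distance $s$ in a block, in rescaled units. Their labels differ when an odd number of the jumps $t-w,\ t,\ t+w$ lie between them. The set of such $t$ is contained in $[-1,2]$. Its measure is $3s$ for $s\le w$, is $4w-s$ for $w\le s\le2w$, and is $s$ for $s\ge2w$.

So the labels differ with probability $s/3$ under $f_0$ and $(s+\Delta(s))/3$ under $f_1$, where
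$$0\le\Delta(s)\le2s\,\mathbb P(w>s/2)\le\min\{2s,4\beta\}.$$
Because of $\sigma$, the first label is a fair bit, independent of whether the labels differ. By (8), the divergence between the two laws of the pair of labels is at most $\Delta(s)^2/(2s)$. For two uniform points, $s$ has density at most $2$. The expected divergence is therefore at most
$$\int_0^1\frac{\Delta(s)^2}{s}\,ds\le8\beta^2+16\beta^2\log\frac1{2\beta}\le16\beta^2\lambda .$$

**The information in the sample.** Let $n\le c\sqrt{N\lambda}/\epsilon$. Then $n\theta\le20c\sqrt N\,k^{1/6}$. So some block receives three or more samples with probability at most $(n\theta)^3/N^2=O(c^3)$.

Condition on sample locations for which this does not happen. The blocks are independent, and a block with one sample shows a fair bit under both laws. So the conditional divergence is a sum over the pairs of samples that share a block. Over all sample locations, the expected number of such pairs is at most $n^2\theta^2/(2N)$. The expectation of the sum is thus at most
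$$\frac{n^2\theta^2}{2N}\cdot16\beta^2\lambda\le3200c^2 .$$
By the inequalities of Pinsker and Jensen, the total variation distance is at most $40c+O(c^3)$. This is less than $1/4$ for a small constant $c$. ∎

### C.2 Polynomial pieces (Theorem 5.2)

Divide $[0,\epsilon)$ into $k$ equal blocks. For block $i$, draw a polynomial $P_i$ of degree less than $d$ with independent $N(0,\sigma^2)$ coefficients. On that block set $f_0=P_i$ and $f_1=P_i+x^d$. Both functions vanish on $[\epsilon,1)$.

Then $f_0\in\mathcal P_k$. A member of $\mathcal P_k$ agrees with $f_1$ at only finitely many points of $[0,\epsilon)$, so $\operatorname{dist}(f_1)\ge\epsilon$.

Let $n\le k^{d/(d+1)}/(10\epsilon)$. Some block receives more than $d$ samples with probability at most $k(n\epsilon/k)^{d+1}\le0.01$. Otherwise, extend the samples in block $i$ to $d$ points $x_1,\dots,x_d\in[0,1)$, and let
$$Q_i(x)=x^d-\prod_{j=1}^d(x-x_j).$$
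This polynomial has degree less than $d$, its coefficient vector has norm at most $2^d$, and $f_1=P_i+Q_i$ at the samples. So the two laws of the labels are images, under the same map, of Gaussian laws whose divergence is at most $k4^d/(2\sigma^2)$. For large $\sigma$, the total variation distance is less than $1/4$. ∎

### C.3 Queries (Theorem 5.3)

Let $j=10\max\{\sqrt k,\epsilon k\}$, so that $j\le k/4$ for large $k$ and small $\epsilon_0$. Let $N=\lfloor j/(4\epsilon)\rfloor$. Then $N\ge2k$ and $N\ge j/(5\epsilon)$.

Divide $[0,1)$ into $N$ equal blocks. To draw $f_i$, mark each block independently with probability $p_i$, where
$$p_0=\frac{k/2-j}{N},\qquad p_1=\frac{k/2+2j}{N}.$$
Let $f_i$ be the indicator of the right halves of the marked blocks.

The number of marked blocks has variance at most $k\le j^2/100$. So it is within $j$ of its mean with probability at least $0.99$. In that case $f_0$ has at most $k$ breakpoints, while $f_1$ has at least $k+2j-1\ge k+j$. Every stretch has length at least $1/(2N)$, so Lemma A.1 gives $\operatorname{dist}(f_1)\ge j/(4N)\ge\epsilon$.

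We may let a query reveal whether its block is marked, and assume that no block is queried twice. Since $k/(4N)\le p_0\le1/2$, the chain rule and (8) bound the divergence after $q$ adaptive queries by
$$q\,\frac{72j^2}{Nk}\le\frac{360\,qj\epsilon}{k}.$$
Hence $q=\Omega(k/(j\epsilon))=\Omega(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$. ∎

### C.4 Unions of intervals (Corollary 5.4)

**Lower bounds.** Take $d=1$. A union of $k$ intervals belongs to $\mathcal P_{2k}$. Conversely, a Boolean member of $\mathcal P_{2k}$ that vanishes near $0$ is a union of at most $k$ intervals. All the Boolean functions $f_0$ above vanish near $0$. So the proofs of Theorems 5.1 and 5.3 apply with $2k$ in place of $k$. An active tester run on the uniform distribution is a query tester, so it obeys the same lower bound.

**Upper bounds.** Rescale $f$ to the middle third of $[0,1)$, extend it by zero, and test for $\mathcal P_{2k}$ at distance $\epsilon/3$. A Boolean $g\in\mathcal P_{2k}$ at distance less than $\epsilon/3$ must vanish somewhere in each outer third. On the middle third it is then a union of at most $k$ intervals, at rescaled distance less than $\epsilon$ from $f$. So this tests unions of $k$ intervals.

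**Active testing.** We use the following standard bound [14]. For a family of sets of VC dimension $V$, a sample of size $O(V\epsilon^{-1}\log(1/\epsilon))$ has, with probability $0.99$, at least an $\epsilon/2$ fraction of its points in every set of mass at least $\epsilon$. Apply it to the sets $\{g\ne f\}$, where $g$ is a union of $k$ intervals, so that $V\le2k$.

Sort the unlabeled sample as $x_1\le\dots\le x_m$, and define $\tilde f(t)=f(x_{\lfloor mt\rfloor+1})$ on $[0,1)$. If $f$ is a union of at most $k$ intervals, so is $\tilde f$.

Conversely, suppose a union $\tilde g$ of $k$ intervals is at distance less than $\epsilon/2$ from $\tilde f$. Each distinct sample point corresponds to an interval on which $\tilde f$ is constant. Read $\tilde g$ at one point of each such interval, choosing a point of agreement whenever there is one. The resulting labels are those of a union of at most $k$ intervals on the line, with empirical error less than $\epsilon/2$.

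Hence, if $f$ is $\epsilon$-far under the unknown distribution, then $\tilde f$ is $\epsilon/2$-far with probability at least $0.99$. Running the query tester on $\tilde f$ requests labels only at sample points, and it succeeds with probability at least $0.92$. ∎
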